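# A Short Convergence Proof for Combined Stochastic Counterpart and Stochastic Approximation under Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dussault, Labrecque, L'Ecuyer, and Rubinstein proposed an algorithm that alternates projected stochastic approximation in one parameter with the solution of a stochastic counterpart in another. We give a short, elementary proof of their almost sure convergence theorem for smooth, strongly convex objectives on compact convex sets. We use a subset of their listed conditions on gains and estimators, together with strong convexity of the sample functions, which their proof uses without listing it. An example shows that the theorem is false if this condition is simply omitted. We also give a necessary and sufficient condition on the counterpart errors that can replace it. One of the conditions we remove is the one that excluded the best schedule in their experiments.

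**Keywords:** Stochastic counterpart, stochastic approximation, block coordinate descent, almost sure convergence.

## 1. Introduction

Consider the problem

$$\min_{(v,\theta)\in V\times\Theta}\ \ell(v,\theta),\qquad \ell(v,\theta)=E_v\{L(Y,\theta)\}, \tag{1}$$

in which $v$ governs the law of the simulation input $Y$ and $\theta$ enters the performance $L$ directly. In a queue, for instance, $v$ could be an arrival rate and $\theta$ a deterministic service time. Likelihood ratios turn one sample into an estimate of the whole function $\ell(\cdot,\theta)$, and the *stochastic counterpart* (SC) method minimizes that estimate [8]. The parameter $\theta$ can be treated by *stochastic approximation* (SA), that is, by small steps against an estimated gradient.

Dussault, Labrecque, L'Ecuyer, and Rubinstein [4] alternate the two methods. Their main result, Proposition 1, asserts convergence with probability one (w.p.1) when $\ell$ is smooth and strongly convex and the gains and estimators satisfy suitable conditions. We address two questions:

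(i) How can that result be proved simply?

(ii) What exactly must be assumed about the SC step?

The only earlier proof we know is the one in [4], which draws on Ermoliev and Gaivoronski [5]. It follows the squared distance to the optimum and distinguishes cases according to which parameter makes progress. It then carries out an excursion argument twice, first in expectation and then along sample paths.

We separate the noise from the optimization. We first replace $\theta$ by a sequence $y$ that uses exact gradients at the *actual* values of $v$. We then replace $v$ by a sequence $u$ that uses exact minimizers at $y$. In this order, each replacement error obeys a contracting recursion, and the second error does not enter the first recursion. The pair $(u,y)$ is then a descent method for $\ell$, up to a negligible error. One lemma on real sequences completes all three steps.

The ingredients have precedents. Using the objective to measure progress is standard for block coordinate methods [1]; see [12] for a version with stochastic gradients in every block. Comparison with a noise-free recursion driven by the other variable occurs in two-time-scale SA, for example in [9, Section 6.1]. That theory, which goes back to [2], lets the ratio of the two gains tend to zero, whereas here it is only bounded. Our Lemma 1 is of the type used by Derman and Sacks [3], and Lemma 2 collects standard facts on projected gradient steps [6], [7]. The moment bound for the SC error and its martingale centering come from [4]. All the estimates we need are proved below.

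Section 2 states the algorithm and the assumptions. Section 3.1 contains the complete convergence proof. Sections 3.2 and 3.3 answer question (ii) and treat some variants.

## 2. The Optimization Problem

### 2.1. The Sequential Algorithm

Fix deterministic positive integers $M_i,N_i$ and positive reals $\beta_i,\epsilon_i,\gamma_n$. Put $m_1=1$ and $m_{i+1}=m_i+M_i$. *Round $i$* contains the SA steps $m_i\le n<m_{i+1}$, and $\tilde\gamma_i$ is the sum of $\gamma_n$ over these steps. In formulas for a single SA step $n$, the index $i$ denotes its round. We write $\bar\theta_i=\theta_{m_i}$, use $\pi_\Theta$ for Euclidean projection on $\Theta$, and use a prime for transposition.

**Algorithm 1** (from [4]). *Start at $(v_1,\theta_1)\in V\times\Theta$. In round $i=1,2,\ldots$, do the following.*

*(a) For $n=m_i,\ldots,m_{i+1}-1$, obtain an estimate $\psi_n$ of $\nabla_\theta\ell(v_i,\theta_n)$ and set*

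$$\theta_{n+1}=\pi_\Theta[\theta_n-\gamma_n\psi_n].$$

*(b) From $N_i$ regenerative cycles simulated at a reference value $v_{0,i}$, form the sample function $\bar\ell_i(\cdot)$ that estimates $\ell(\cdot,\bar\theta_{i+1})$. Find $\tilde v_i\in V$ with $\|\tilde v_i-\tilde v_i^*\|^2\le\epsilon_i$, where $\tilde v_i^*$ minimizes $\bar\ell_i$ over $V$. Set*

$$v_{i+1}=(1-\beta_i)v_i+\beta_i\tilde v_i .$$

### 2.2. The Assumptions

Let $\mathcal F_n$ be the history just before $\psi_n$ is drawn. Let $\mathcal G_i$ be the history, including $v_{0,i}$, just before the $i$th SC sample is drawn. Each simulation uses fresh randomness, so conditioning its output on the history is the same as conditioning on the current parameters, as is done in [4]. Write

$$\psi_n=\nabla_\theta\ell(v_i,\theta_n)+\zeta_n+\xi_n,\qquad \xi_n=\psi_n-E[\psi_n\mid\mathcal F_n].$$

Let $v^*(\theta)$ minimize $\ell(\cdot,\theta)$ over $V$, and put $v_i^*=v^*(\bar\theta_{i+1})$.

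**Assumption 1** *There are positive finite constants $\lambda,\Lambda,K_1,K_2$ for which the following hold.*

*(i) The sets $V$ and $\Theta$ are compact and convex, and $\ell$ is $C^2$ on $V\times\Theta$.*

*(ii) The eigenvalues of $\nabla^2\ell$ lie in $[\lambda,\Lambda]$ throughout $V\times\Theta$.*

*(iii) $\gamma_n\to0$, $\sum_n\gamma_n=\infty$, $\beta_i\le1$, and $\tilde\gamma_i\le K_1\beta_i$.*

*(iv) $\zeta_n\to0$ w.p.1 and $\sum_n\gamma_n^2E\|\xi_n\|^2<\infty$.*

*(v) $N_i\to\infty$, $\sum_i\beta_i^2/N_i^2<\infty$, and $\epsilon_i\le K_1/N_i$. W.p.1, $\bar\ell_i$ is $C^2$ and*

$$E\big[\|\nabla\bar\ell_i(v_i^*)\|^4\mid\mathcal G_i\big]\le K_2^2/N_i^2 .$$

*(vi) W.p.1, the eigenvalues of $\nabla^2\bar\ell_i$ are at least $\lambda$ on $V$.*

By (i) and (ii), problem (1) has a unique solution $(v^*,\theta^*)$, and $v^*(\theta)$ is unique. Uniqueness and compactness make $v^*(\cdot)$ continuous, hence uniformly continuous, on $\Theta$. By (iii), $\tilde\gamma_i\le K_1$ and $\sum_i\tilde\gamma_i=\sum_i\beta_i=\infty$.

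**Remark 1** Conditions (i)–(v) follow from Assumption 1 of [4], up to an index shift dealt with in Remark 2. Condition (vi) is not listed there, but it is used: the proof of Lemma 2 in [4] applies the lower eigenvalue bound to the *sample* Hessian to obtain inequality (5) below. We use (vi) only for that same inequality. Example 1 shows that it cannot simply be deleted.

We do not need the other conditions of [4]. These include $\beta_i/(N_i\tilde\gamma_i)\to0$, interiority of the optimum, and three further limit conditions on $\zeta_n$ and $\xi_n$.

## 3. Convergence

### 3.1. The Main Result

**Proposition 1** *If Assumption 1 holds, then Algorithm 1 satisfies*

$$\lim_{i\to\infty}\big(\|v_i-v^*\|^2+\|\bar\theta_i-\theta^*\|^2\big)=0\qquad\text{w.p.1.}$$

**Proof:** Subtracting a constant, we may suppose that $\ell(v^*,\theta^*)=0$. Starting from $y_1=\theta_1$ and $u_1=v_1$, and writing $\bar y_i=y_{m_i}$, define

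$$y_{n+1}=\pi_\Theta[y_n-\gamma_n\nabla_\theta\ell(v_i,y_n)], \tag{2}$$

$$u_{i+1}=(1-\beta_i)u_i+\beta_i\,v^*(\bar y_{i+1}). \tag{3}$$

Define also the continuous nonnegative functions

$$A(v,\theta)=\ell(v,\theta)-\min_\Theta\ell(v,\cdot),\qquad B(v,\theta)=\ell(v,\theta)-\min_V\ell(\cdot,\theta).$$

We use the fact that a series of martingale differences with summable second moments converges w.p.1 [11, Chapter 12], and two elementary lemmas.

**Lemma 1** *Suppose that real sequences satisfy $0\le\alpha_k\le1$ and*

$$x_{k+1}\le(1-\alpha_k)x_k+\alpha_kd_k+c_k$$

*for all large $k$. If $\sum\alpha_k=\infty$ and $\sum c_k$ converges, then $\limsup x_k\le\limsup d_k$.*

**Proof:** Take $d>\limsup d_k$, and put $R_k=\sum_{j\ge k}c_j$ and $z_k=x_k+R_k-d$. Since $R_k\to0$, for large $k$ we have

$$z_{k+1}\le(1-\alpha_k)z_k+\alpha_k(d_k+R_k-d)\le(1-\alpha_k)z_k .$$

As $\sum\alpha_k=\infty$, this gives $\limsup z_k\le0$, that is, $\limsup x_k\le d$. ∎

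**Lemma 2** *Fix $v\in V$ and $0<\gamma\le1/\Lambda$, and let $\Phi(\theta)=\theta-\gamma\nabla_\theta\ell(v,\theta)$. Then $\Phi$ is $(1-\lambda\gamma)$-Lipschitz on $\Theta$, and*

$$A(v,\pi_\Theta[\Phi(\theta)])\le(1-\lambda\gamma)A(v,\theta)\qquad(\theta\in\Theta).$$

**Proof:** The Jacobian of $\Phi$ is symmetric with eigenvalues in $[0,1-\lambda\gamma]$, which gives the first claim. Next, put $g=\nabla_\theta\ell(v,\theta)$. The point $\theta^+=\pi_\Theta[\Phi(\theta)]$ minimizes

$$Q(z)=\ell(v,\theta)+g'(z-\theta)+\|z-\theta\|^2/(2\gamma)$$

over $\Theta$, and $Q\ge\ell(v,\cdot)$ there. If $w$ minimizes $\ell(v,\cdot)$ over $\Theta$, then

$$\begin{aligned}\ell(v,\theta^+)\le Q\big(\theta+\lambda\gamma(w-\theta)\big)&=\ell(v,\theta)+\lambda\gamma\Big[g'(w-\theta)+\frac\lambda2\|w-\theta\|^2\Big]\\&\le\ell(v,\theta)-\lambda\gamma A(v,\theta),\end{aligned}$$

where the last inequality is strong convexity. ∎

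We return to the proposition.

*Step 1: $\theta_n-y_n\to0$ w.p.1.* Let $p_n=\Phi(\theta_n)-\Phi(y_n)$, with $\Phi$ taken at $v=v_i$ and $\gamma=\gamma_n$. This vector is $\mathcal F_n$-measurable and bounded by a deterministic constant. Since projection is nonexpansive, Lemma 2 gives, for large $n$,

$$\begin{aligned}\|\theta_{n+1}-y_{n+1}\|^2&\le\|p_n-\gamma_n\zeta_n-\gamma_n\xi_n\|^2\\&\le(1-\lambda\gamma_n)\|\theta_n-y_n\|^2+2\gamma_n\big[\gamma_n\|\zeta_n\|^2-p_n'\zeta_n\big]\\&\qquad+2\gamma_n^2\|\xi_n\|^2-2\gamma_np_n'\xi_n .\end{aligned}$$

By (iv), the bracket tends to zero w.p.1. Also by (iv), the series $\sum\gamma_n^2\|\xi_n\|^2$ has finite mean, and the martingale differences $\gamma_np_n'\xi_n$ have summable second moments. Both series therefore converge w.p.1, and Lemma 1 with $\alpha_n=\lambda\gamma_n$ proves the claim. By uniform continuity of $v^*(\cdot)$, it follows that

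$$\eta_i:=\|v_i^*-v^*(\bar y_{i+1})\|\to0\qquad\text{w.p.1.} \tag{4}$$

*Step 2: $v_i-u_i\to0$ w.p.1.* By (vi),

$$0\ge\bar\ell_i(\tilde v_i^*)-\bar\ell_i(v_i^*)\ge\nabla\bar\ell_i(v_i^*)'(\tilde v_i^*-v_i^*)+\frac\lambda2\|\tilde v_i^*-v_i^*\|^2,$$

so

$$\|\tilde v_i^*-v_i^*\|\le(2/\lambda)\|\nabla\bar\ell_i(v_i^*)\|. \tag{5}$$

Put $T_i=\|\tilde v_i-v_i^*\|^2$ and $t_i=E[T_i\mid\mathcal G_i]$. From (5) and (v), $E[T_i^2\mid\mathcal G_i]\le K_3^2/N_i^2$ for a constant $K_3$. Hence $t_i\le K_3/N_i\to0$, and the martingale series $\sum\beta_i(T_i-t_i)$ converges w.p.1. Convexity of the squared norm gives

$$\begin{aligned}\|v_{i+1}-u_{i+1}\|^2&\le(1-\beta_i)\|v_i-u_i\|^2+\beta_i\|\tilde v_i-v^*(\bar y_{i+1})\|^2\\&\le(1-\beta_i)\|v_i-u_i\|^2+2\beta_i(\eta_i^2+t_i)+2\beta_i(T_i-t_i).\end{aligned}$$

Lemma 1 with $\alpha_i=\beta_i$ proves the claim.

*Step 3: $(u_i,\bar y_i)\to(v^*,\theta^*)$ on every path on which $v_i-u_i\to0$.* Replacing $v_i$ by $u_i$ in one step of (2) moves the result by at most $\Lambda\gamma_n\|v_i-u_i\|$. With $K_4=\Lambda\max\|\nabla\ell\|$, Lemma 2 therefore gives, for large $n$,

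$$A(u_i,y_{n+1})\le(1-\lambda\gamma_n)A(u_i,y_n)+K_4\gamma_n\|v_i-u_i\|.$$

Iterate this over round $i$. Since $\prod(1-\lambda\gamma_n)\le e^{-\lambda\tilde\gamma_i}\le(1+\lambda\tilde\gamma_i)^{-1}$,

$$A(u_i,\bar y_{i+1})\le\frac{A(u_i,\bar y_i)}{1+\lambda\tilde\gamma_i}+o(\tilde\gamma_i).$$

Multiplying by the bounded factor $1+\lambda\tilde\gamma_i$ and adding $\min_\Theta\ell(u_i,\cdot)$ to both sides, we get

$$\ell(u_i,\bar y_{i+1})\le\ell(u_i,\bar y_i)-\lambda\tilde\gamma_iA(u_i,\bar y_{i+1})+o(\tilde\gamma_i). \tag{6}$$

For the other half of the round, (3) and convexity give

$$\ell(u_{i+1},\bar y_{i+1})\le\ell(u_i,\bar y_{i+1})-\beta_iB(u_i,\bar y_{i+1}). \tag{7}$$

Put $x_i=\ell(u_i,\bar y_i)$ and $H=\lambda A+B/K_1$. Since $\beta_i\ge\tilde\gamma_i/K_1$, adding (6) and (7) yields

$$x_{i+1}\le x_i-\tilde\gamma_iH(u_i,\bar y_{i+1})+o(\tilde\gamma_i). \tag{8}$$

The function $H$ vanishes only at the optimum. Indeed, if $A=B=0$ at $(v,\theta)$, then $\nabla_\theta\ell(v,\theta)'(\theta^*-\theta)\ge0$ and $\nabla_v\ell(v,\theta)'(v^*-v)\ge0$, so $\ell(v^*,\theta^*)\ge\ell(v,\theta)$ by convexity.

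Fix $\varepsilon>0$. Since $H$ is bounded away from zero on the compact set $\{\ell\ge\varepsilon\}$, there is a $\kappa>0$ such that $H\ge\kappa(\ell-\varepsilon)$ on all of $V\times\Theta$. By (7), $\ell(u_i,\bar y_{i+1})\ge x_{i+1}$. Thus (8) implies

$$(1+\kappa\tilde\gamma_i)\,x_{i+1}\le x_i+\kappa\tilde\gamma_i\,(\varepsilon+o(1)).$$

Lemma 1 with $\alpha_i=\kappa\tilde\gamma_i/(1+\kappa\tilde\gamma_i)$ gives $\limsup x_i\le\varepsilon$. Hence $x_i\to0$, and the claim follows from compactness and uniqueness of the minimizer.

The three steps together prove the proposition. ∎

**Remark 2** In [4], the sum defining $\tilde\gamma_i$ is printed with range $m_i<n\le m_{i+1}$, and $\gamma_n$ is nonincreasing. Our proof also covers that reading. The shifted sum is smaller than ours by $\gamma_{m_i}-\gamma_{m_{i+1}}$, which is summable. So (8) holds for the shifted sum with an extra summable term, which Lemma 1 absorbs.

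**Remark 3** Step 3 uses $\ell$ because the distance to the optimum can grow during an exact SC update. This happens whenever $v_i=v^*$ and $\tilde v_i=v_i^*\ne v^*$. The last inequality before (30) in [4] fails in that situation, so the argument above also repairs that step.

### 3.2. Other Conditions and Variants

Conditions (v) and (vi) entered only in Step 2. This lets us identify exactly what is required of the SC step. Following a device used in [10], average its errors by setting

$$r_1=0,\qquad r_{i+1}=(1-\beta_i)r_i+\beta_i(\tilde v_i-v_i^*).$$

**Proposition 2** *Suppose only that Assumption 1(i)–(iv) holds. Then, outside a null set, $(v_i,\bar\theta_i)\to(v^*,\theta^*)$ if and only if $r_i\to0$.*

**Proof:** The sequence $w_i=v_i-r_i$ satisfies $w_{i+1}=(1-\beta_i)w_i+\beta_iv_i^*$. Therefore

$$\|w_{i+1}-u_{i+1}\|\le(1-\beta_i)\|w_i-u_i\|+\beta_i\eta_i ,$$

and $w_i-u_i\to0$ w.p.1 by (4) and Lemma 1. If $r_i\to0$, then $v_i-u_i\to0$, and Steps 1 and 3 give convergence.

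Conversely, convergence implies $v_i^*\to v^*(\theta^*)=v^*$. Lemma 1 applied to $\|w_i-v^*\|$ gives $w_i\to v^*$, so $r_i\to0$. ∎

In particular, (v) and (vi) can be replaced by any condition ensuring that $\tilde v_i-v_i^*\to0$ w.p.1, whether or not the sample functions are convex.

**Remark 4** The best schedule in the experiments of [4] has constant $\beta_i$, gains $\gamma_n=\gamma_0/n$, and $M_i=N_i=a+bi$ with $b>0$. Here $\tilde\gamma_i\sim2\gamma_0/i$. This schedule violates $\beta_i/(N_i\tilde\gamma_i)\to0$, as noted in [4], but meets all our conditions on gains and sample sizes.

**Remark 5** Suppose that the $i$th SC is instead built at a $\mathcal G_i$-measurable convex combination $\hat\theta_i$ of the $\theta_n$ with $m_{i-1}\le n\le m_{i+1}$, where $m_0=1$. Suppose that Assumption 1 holds with $v_i^*=v^*(\hat\theta_i)$, and that in addition $\tilde\gamma_i\to0$.

Step 1 still gives $\theta_n-y_n\to0$. Since $\|y_{n+1}-y_n\|\le\gamma_n\max\|\nabla\ell\|$, we get $\hat\theta_i-\bar y_{i+1}\to0$, and hence (4). Steps 2 and 3 are unchanged, so $(v_i,\hat\theta_i)\to(v^*,\theta^*)$ w.p.1. Under these conditions, the proof covers the parallel Algorithm 2 and the averaged Algorithms 1′ and 2′ of [4]. It does not cover Algorithms 3 and 3′, which reuse the SA samples in the SC.

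### 3.3. An Illustration: the Role of the Sample Curvature

**Example 1** We construct a model that satisfies every condition listed in Assumption 1 of [4], and for which Algorithm 1 fails to converge to the optimum.

Let $V=\Theta=[-1,1]$, and let every cycle have length one. The input is $Y=(S,U)$, where $U$ is uniform on $(0,1)$ and $S$ is an independent Bernoulli variable with mean $q(v)=(1+v^2)/4$. Put $L(Y,0)=S$ and

$$L(Y,\theta)=\theta^2+S\left(\frac{2}{|\theta|}\mathbf 1\{U<|\theta|\}-1\right)\qquad(\theta\ne0).$$

Then $\ell(v,\theta)=\theta^2+q(v)$ is a strongly convex quadratic with interior minimizer $(0,0)$, and $v^*(\theta)=0$. The regenerative estimator in equation (6) of [4] is

$$\bar\ell_i(v)=\frac{\sum_{k=1}^{N_i}L(Y_k,\bar\theta_{i+1})W_k(v)}{\sum_{k=1}^{N_i}W_k(v)},$$

where $W_k(v)$ equals $q(v)/q(v_{0,i})$ if $S_k=1$, and $(1-q(v))/(1-q(v_{0,i}))$ otherwise. For every sample, reference value, and value of $\theta$, this function is smooth and even in $v$. Its gradient at $v^*(\theta)=0$ vanishes, so the fourth moment condition holds.

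Take exact gradients $\psi_n=2\theta_n$, exact SC solutions, $\theta_1=1$, $v_{0,i}=0$, and

$$M_i=1,\qquad N_i=i,\qquad\beta_i=1,\qquad\epsilon_i=1/i,\qquad\gamma_n=1/(4\sqrt n).$$

All the remaining conditions listed in [4] hold, including $\beta_i/(N_i\tilde\gamma_i)\to0$. Moreover,

$$0<\bar\theta_{i+1}=\prod_{n=1}^i\Big(1-\frac1{2\sqrt n}\Big)\le e^{-\sqrt i/2}.$$

The probability that some $U_k<\bar\theta_{i+1}$ in round $i$ is thus at most $ie^{-\sqrt i/2}$. The probability that all the $S_k$ in that round are equal is at most $2(3/4)^i$. By the Borel–Cantelli lemma, w.p.1 neither event occurs for large $i$. In that case

$$\bar\ell_i(v)=\bar\theta_{i+1}^2-\frac{\sum_kS_kW_k(v)}{\sum_kW_k(v)}$$

is strictly decreasing in $q(v)$, and its minimizers are $\pm1$. Hence, w.p.1, $|v_i|=1$ for all large $i$, although $v^*=0$.
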